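# Group Sparse Network Inference from One Trajectory Is Cubic in the Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many consecutive samples the Group Lasso needs to recover a sparse multivariate autoregressive (MAR) network with $N$ nodes and model order $p$. Bolstad, Van Veen and Nowak gave conditions for recovery, chiefly a false connection score below one, assuming independent regression rows. In that setting, order $p\log N$ rows suffice. We show that on a single trajectory, with nondegenerate noise and bounded degrees, the worst-case requirement under their conditions is $\Theta(p^3\log N)$. The lower bound comes from an explicit five-node network whose false connection scores are all zero. For $p^{9/4}\ll n\ll p^3$ samples, no value of the regularization parameter recovers this network, although thresholded least squares does. The construction draws on the solution of Steklov's problem for orthogonal polynomials. The matching upper bound needs no mixing assumption or stability margin.

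## I. Introduction

Causal networks in neuroscience, genetics and engineering are often inferred from one long recording. A standard description of such data is the MAR model

$$x(t)=\sum_{r=1}^p \mathbf A_r x(t-r)+u(t),\qquad u(t)\ \text{i.i.d. } \mathcal N(0,\Sigma), \tag{1}$$

where $x(t)\in\mathbb R^N$. We take the model to be stable and the process stationary. Let $a_{ij}\in\mathbb R^p$ collect the $(i,j)$ entries of $\mathbf A_1,\dots,\mathbf A_p$. The parents of node $i$ are $S_i=\{j:a_{ij}\ne0\}$, and the task is to identify these sets.

Bolstad, Van Veen and Nowak [1] analyzed the Group Lasso (gLasso) for this task. With $n$ observations, their consistency theorem lets $N$ grow polynomially and lets $p=O(n^\alpha)$ for any $\alpha<1$. It assumes that each regression row comes from a separate realization of (1). Rows taken from one recording are dependent, and [1] argues from simulations that this matters less than the false connection score does.

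Our main contribution is to find how far that theorem extends to one recording. It extends exactly when $\alpha<1/3$. More precisely, the worst-case number of samples needed for error probability $\delta$ has order $p^3\log(N/\delta)$, with no logarithmic gap between the bounds. Row dependence thus costs a factor of at least order $p^2$, even when every false connection score is zero.

Section II defines the estimators and reviews earlier work. The results are stated in Section III, the example is presented in Section IV, and consequences are discussed in Section V. Proofs are in the appendices.

## II. Group Lasso Procedures and Dependent Data

### A. SG and SCSG

Put $\xi_j(t)=(x_j(t-1),\dots,x_j(t-p))^T$. Let $\xi_S(t)$ stack these vectors over $j\in S$, and let $\xi(t)$ stack all of them. Write $R_{ST}=\mathbb E[\xi_S\xi_T^T]$ and $R=\mathbb E[\xi\xi^T]$. The arrays $X_S$, $X$, $y_i$ and $u_i$ have rows $\xi_S(t)^T$, $\xi(t)^T$, $x_i(t)$ and $u_i(t)$ for $t=1,\dots,n$. Sample covariances are denoted $\hat R_{ST}=X_S^TX_T/n$.

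The gLasso [2] estimate for node $i$ is a minimizer over $\alpha=(\alpha_1,\dots,\alpha_N)$ of

$$\frac1n\|y_i-X\alpha\|^2+\lambda\sum_j w_{ij}\|\alpha_j\|. \tag{2}$$

Following [1], SG denotes the choice $w_{ij}=1$ for all $j$. The self-connected variant SCSG sets $w_{ii}=0$, and for it we assume $i\in S_i$. The false connection score of $j\notin S_i$ is

$$\psi_{j\to i}=\|R_{jS_i}R_{S_iS_i}^{-1}s\|,\qquad s=\big(w_{ik}\,a_{ik}/\|a_{ik}\|\big)_{k\in S_i}. \tag{3}$$

The condition $\psi<1$ is the MAR form of the group irrepresentable condition [3].

### B. Existing Consistency Results

Support recovery from independent rows is well understood [3], [4], including for grouped Granger models observed in replicates [5]. For one trajectory, Bento, Ibrahimi and Montanari [6] prove Lasso support recovery when $p=1$ and $\|\mathbf A_1\|<1$. Fattahi, Matni and Sojoudi [7] treat first-order systems under quantitative stability assumptions.

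For general $p$, estimation error bounds are given in [8]–[11], with selection guarantees for thresholded or adaptive estimators in [8], [9]. Melnyk and Banerjee [10] cover the gLasso and obtain rates of the same form as for independent data. The constants in these results involve spectral, stability or mixing parameters. The conditions of [1] do not keep those parameters bounded as $p$ grows.

Tonini, Chiaromonte and Giovannelli [12] show that serial dependence produces spurious sample correlations that harm penalized regression. The same mechanism operates in our example. We know of no earlier result that identifies the sharp dependence on $p$, or that separates one trajectory from independent rows under the conditions of [1].

### C. Steklov's Problem

Steklov conjectured that orthonormal polynomials stay bounded when their weight is bounded below. Rakhmanov [13] disproved this. Aptekarev, Denisov and Tulyakov [14] showed that the extremal size in degree $p$ has order $\sqrt p$.

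In signal processing terms, an autoregressive filter can have gain of order $\sqrt p$ at one frequency while its process has bounded power and a lag covariance bounded below. We borrow from [14] the form of our filters, the approximate sizes of their factors, and the device of passing to another measure with the same moments. We need additional properties, so we use a different, explicit choice of polynomials and prove all the estimates.

## III. Sample Complexity on a Single Trajectory

Fix $K\ge2$. We consider networks that satisfy the following for every node $i$.

1. **Signal Power:** $\mathbb E\,x_i(t)^2\le K$.
2. **Connection Strength:** $\|a_{ij}\|\ge1/K$ for $j\in S_i$.
3. **Minimum Power:** $R_{S_iS_i}\succeq I/K$.
4. **Maximum Cross Correlation:** $\|R_{S_iS_i^c}\|\le K$.
5. **False Connection Score:** $\psi_{j\to i}\le1-1/K$ for $j\notin S_i$.
6. **Noise and Out-Degree:** $\Sigma\succeq I/K$, and node $i$ has at most $K$ children.

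Assumptions 1–5 are Assumptions 2–6 of [1, Theorem 1], and Assumption 6 is added here. Without a lower bound on the noise, a node of unit power could evolve arbitrarily slowly.

Matrix norms are operator norms unless marked otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and the constants $c,C$ may change from line to line.

**Theorem 1.** *There are $c,C>0$, depending only on $K$, with the following property. Let Assumptions 1–6 hold, let $0<\delta\le1/2$, and let*

$$C\sqrt{p\log(N/\delta)/n}\le\lambda\le c .$$

*Suppose that either*

*(a) the rows are independent and $n\ge Cp\log(N/\delta)$, or*

*(b) the rows are consecutive samples of one trajectory and $n\ge Cp^3\log(N/\delta)$.*

*Then, with probability at least $1-\delta$, for every $i$ the minimizer of (2) is unique and has support $S_i$. This holds for SG and for SCSG.*

*Proof:* See Appendix A. ∎

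Part (a) is a finite-sample version of the result of [1], included for comparison. Part (b) rests on the fact that these covariance assumptions already limit the height of spectral peaks. The next theorem shows that its exponent cannot be lowered.

**Theorem 2.** *There are absolute constants $K_0,p_0,c,C>0$ such that, for every $p\ge p_0$, some five-node network with $\Sigma=I$ satisfies Assumptions 1–6 with $K=K_0$, has all SG and SCSG scores equal to zero, and behaves as follows on one trajectory.*

*For either estimator, let $\mathcal F$ be the event that there is no $\lambda\ge0$ for which (2) with $i=1$ has a minimizer with support $S_1$.*

*(a) $\mathbb P(\mathcal F)\to1$ as $p^{9/4}/n+n/p^3\to0$.*

*(b) $\mathbb P(\mathcal F)\ge c\exp(-Cn/p^3)$ for every $n\ge Cp^{9/4}$.*

*(c) Least squares, followed by deleting the groups of norm below $1/(2K_0)$, recovers the network with probability tending to one as $p^{9/4}/n\to0$.*

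*Proof:* The network is defined in Section IV. Appendix B verifies the assumptions, and Appendix C proves (a)–(c). ∎

To combine the theorems, fix one of the two estimators. Let $n^*(N,p,\delta)$ be the least $n_0$ such that, for every $n\ge n_0$ and every network satisfying Assumptions 1–6, one trajectory yields recovery with probability at least $1-\delta$. Here $\lambda$ may be chosen separately for each node, with knowledge of the data and the true network.

**Corollary 1.** *For $K\ge K_0$, $p\ge p_0$, $N\ge5$ and $0<\delta\le1/2$,*

$$n^*(N,p,\delta)\asymp p^3\log(N/\delta),$$

*with constants depending only on $K$.*

*Proof:* See Appendix D. ∎

## IV. An Example MAR Network

Let $z$ denote both a complex variable and the unit delay. For a real polynomial $P$ of degree at most $p$, put $\tilde P(z)=z^pP(1/z)$. With $M=\lfloor p/4\rfloor$ and $D_L(z)=1+z+\dots+z^{L-1}$, define

$$Q=\sum_{L=1}^M\mu_LD_L,\qquad \mu_L=L^{-5/3}+M^{-3/2},$$

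$$g=\frac1{500}\Big(\frac1M+\sum_{L=1}^ML^{-7/3}(1-z^L)\Big),\qquad \kappa=(1+g(0))Q(0)\asymp1 .$$

Also let $P_3=1-z/2$, $B=1-p^{-1}\sum_{r=1}^{p-1}z^r$, and $P_4=P_3B$. The network is

$$\begin{aligned}
\kappa^{-1}(1+g)Q\,x_1&=\kappa^{-1}\tilde Q\,x_2+\epsilon zP_3\,x_3+u_1,\\
\kappa^{-1}(1+g)Q\,x_2&=\kappa^{-1}\tilde Q\,x_1+\epsilon zP_3\,x_3+u_2,\\
P_3x_3=u_3,\qquad &P_4x_4=u_4,\qquad P_4x_5=u_5 .
\end{aligned}\tag{4}$$

Here $\Sigma=I$, and $\epsilon$ is a small absolute constant fixed in Appendix C.

Every node has a self-connection. Nodes 1 and 2 form a feedback loop, and node 3 drives both of them weakly. Nodes 4 and 5 are independent of each other and of the rest. In particular, $S_1=\{1,2,3\}$.

The loop decouples in the coordinates $x_\pm=(x_1\pm x_2)/\sqrt2$ and $u_\pm=(u_1\pm u_2)/\sqrt2$:

$$P_+x_+=u_++\sqrt2\,\epsilon zu_3,\qquad P_-x_-=u_-,\qquad P_\pm=\frac{(1+g)Q\mp\tilde Q}{\kappa}. \tag{5}$$

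Informally, the example works as follows. Detecting the weak parent forces $\lambda$ to be small. Shrinkage then leaves a term close to $\frac\lambda2X_{S_1}R_{S_1S_1}^{-1}s$ in the residual. After division by $\lambda$, this term has bounded power, but its spectral density has order $p^2$ at frequencies below $p^{-2}$.

Nodes 4 and 5 carry a fixed fraction of their power in the same band. Each of their $p$ lags therefore has a chance correlation of order $p/\sqrt n$ with that term, compared with $1/\sqrt n$ for independent rows. The empirical false connection score has order $\sqrt{p^3/n}$, although the population score is zero.

## V. Consequences for Network Recovery

### A. Growth of the Model Order

Suppose that $N$ is polynomial in $n$ and $p=O(n^\alpha)$, as in [1]. For $\alpha<1/3$, Theorem 1 gives consistency on one trajectory. For $\alpha\ge1/3$, take $p=\lfloor n^{1/3}\rfloor$ and $n$ disjoint copies of (4). By Theorem 2(b), the probability of recovery then tends to zero.

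The theorems also identify the error exponent. For the network (4) and $n\ge Cp^3$, the failure probability under the best tuning is $\exp(-\Theta(n/p^3))$.

### B. Tuning and Normalization

The event $\mathcal F$ concerns the entire regularization path, so cross-validation cannot avoid it.

Normalizing each node by its population standard deviation does not avoid it either. Normalization multiplies the weights in (2) by numbers between one and an absolute constant, and these numbers are equal for nodes 1 and 2. Only the constants in Appendix C change.

### C. Scope of the Lower Bound

The lower bound is a worst-case statement about SG and SCSG. Theorem 2(c) shows that the data contain enough information for recovery. This agrees with the known insensitivity of least squares to slow mixing [15]. We make no claim about the example for $n$ below order $p^{9/4}$, and the constants have not been optimized.

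## VI. Conclusion

A false connection score below one, together with the other assumptions above, guarantees gLasso recovery from a single trajectory. The required length is $\Theta(p^3\log N)$ in the worst case, whereas $O(p\log N)$ independent rows suffice. The cubic cost persists with zero scores, unpenalized self-connections, normalization and oracle tuning. Whether the bound on the number of children can be dropped from Theorem 1(b) remains open.

## Appendix A: Proof of the Sufficient Condition

In all appendices, $\int$ denotes the average over $z=e^{\mathrm i\theta}$, $|\theta|\le\pi$. The spectral density of a stationary process $W$ is $f_W=\sum_k\mathbb E[W(t+k)W(t)^T]z^k$.

In this appendix, constants depend only on $K$. Let $a_i$ be the full coefficient vector of node $i$. Since $a_i^TRa_i\le K$, Assumption 3 gives $\|a_i\|\le K$, and Assumption 2 then gives $|S_i|\le K^4$. Each node has at most $K$ children, so $\mathbf A=[\mathbf A_1\cdots\mathbf A_p]$ satisfies $\|\mathbf A\|^2\le K^3$.

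### Spectral Bounds

**Lemma 1.** *For every $v\in\mathbb C^{Np}$ and every frequency,*

$$v^*f_\xi v\lesssim p\|v\|\|Rv\|+p^2\|Rv\|^2 .$$

*Proof:* Order $\xi$ by lag, so that $\xi(t+1)=F\xi(t)+Ju(t)$, where $F$ is the companion matrix and $J=[I\ 0\cdots0]^T$. Put $H=(I-zF)^{-1}$. The transfer function and the covariance series give two expressions for the spectral density:

$$f_\xi=HJ\Sigma J^TH^*=HR+RH^*-R .$$

Let $\eta=H^*v$ have blocks $\eta_1,\dots,\eta_p\in\mathbb C^N$, and write $f=v^*f_\xi v$. The two expressions yield

$$\|\eta_1\|^2/K\le f\le2\|\eta\|\|Rv\| .$$

The blocks satisfy $\eta_r=v_r+\bar z(\mathbf A_r^T\eta_1+\eta_{r+1})$, with $\eta_{p+1}=0$. Hence $\eta$ is a sum of $p$ shifts of $v+\bar z\mathbf A^T\eta_1$, each multiplied by a unimodular number. It follows that $\|\eta\|\lesssim p(\|v\|+\sqrt f)$. Thus $f\lesssim p(\|v\|+\sqrt f)\|Rv\|$, which implies the claim. ∎

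Fix a node $i$, and put $S=S_i$ and $W=R_{SS}^{-1}\xi_S$. For a unit vector $y$, extend $v=R_{SS}^{-1}y$ by zeros. Assumptions 3 and 4 give $\|v\|+\|Rv\|\lesssim1$, so $\|f_W\|\lesssim p^2$. The matrix $f_W$ has rank at most $|S|$, because $W$ is a filtered version of $|S|$ scalar processes.

Next, $\|R_{S_jS_j}\|\le\operatorname{tr}R_{S_jS_j}\lesssim p$. Together with $a_j^TRa_j\le K$ and Assumption 4, this gives $\|Ra_j\|^2\lesssim p$. Since $x_j=a_j^T\xi+u_j$, we obtain

$$\operatorname{tr}f_W\lesssim p^2,\qquad \|f_{\xi_j}\|=pf_{x_j}\lesssim p^4\quad\text{for every }j. \tag{6}$$

### Concentration

The next lemma is a standard Gaussian decoupling argument.

**Lemma 2.** *Let $U,W$ be the $n$-row data matrices of centered, jointly stationary Gaussian processes, and let $Z=\|U^TW/n-\mathbb E[U(t)W(t)^T]\|_F$. For $q\ge2$,*

$$(\mathbb EZ^q)^{1/q}\lesssim\frac{\sqrt{q\sup\operatorname{tr}f_W}}{n}\Big(\sqrt{n\,\mathbb E\|U(t)\|^2}+\sqrt{q\sup\|f_U\|}\Big).$$

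*If $U=W$, then also $\mathbb EZ^2\le\frac4n\int(\operatorname{tr}f_W)^2$.*

*Proof:* Take an independent copy $(U',W')$. By Jensen's inequality, it suffices to bound the moments of

$$U^TW-U'^TW'=\tfrac12(U+U')^T(W-W')+\tfrac12(U-U')^T(W+W').$$

Each term on the right has the law of $U^TW'$.

Given $U$, the matrix $U^TW'$ is Gaussian, with expected squared Frobenius norm at most $\|U\|_F^2\sup\operatorname{tr}f_W$. Every centered Gaussian vector $V$ satisfies

$$(\mathbb E\|V\|^q)^{1/q}\le\sqrt{q\,\mathbb E\|V\|^2}. \tag{7}$$

The covariance of the vectorized $U$ has norm at most $\sup\|f_U\|$. Gaussian concentration therefore bounds the $L^q$ norm of $\|U\|_F$ by a constant times the bracket in the statement. This proves the first claim.

For the second, let $\gamma(k)=\mathbb E[W(t+k)^TW(t)]$. Then $\mathbb E\|W^TW'\|_F^2=\sum_{t,t'}\gamma(t-t')^2$, which is at most $n\int(\operatorname{tr}f_W)^2$ by Parseval's identity. ∎

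Define $E_j=(\hat R_{jS}-R_{jS})R_{SS}^{-1}$ and $b_j=X_j^Tu_i/n$. Both have mean zero. Take $q$ to be a large constant multiple of $\log(N/\delta)$. In case (b), Lemma 2, (6), Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$\|E_j\|\lesssim\rho:=\sqrt{qp^3/n},\qquad \|b_j\|\lesssim\nu:=\sqrt{qp/n} \tag{8}$$

for all $i,j$. The constants in the theorem make $\rho$, $\lambda$ and $\nu/\lambda$ as small as we wish.

### KKT Conditions

Let $\hat a$ minimize (2) among vectors supported in $S$. Write $\Delta=(\hat a-a_i)_S$ and $r=u_i-X_S\Delta$. Stationarity reads

$$\hat R_{SS}\Delta=b_S-\tfrac\lambda2\hat s, \tag{9}$$

where $\|\hat s_k\|\le w_{ik}$, and $\hat s_k=w_{ik}\hat a_k/\|\hat a_k\|$ when $\hat a_k\ne0$. The vector $\hat a$ solves the unrestricted problem exactly when

$$\|X_j^Tr\|\le\lambda n/2\qquad\text{for all }j\notin S. \tag{10}$$

All minimizers have the same residual. Hence strict inequality in (10), with $\hat R_{SS}$ invertible, implies uniqueness. This is the witness argument of [4], also used in [1].

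### Limiting False Negatives

We have $\hat R_{SS}=(I+E_S)R_{SS}$ with $\|E_S\|\le1/2$, so $\|\hat R_{SS}^{-1}\|\le2K$. By (9), $\|\Delta\|\lesssim\nu+\lambda\lesssim\lambda$. Assumption 2 now shows that no true group vanishes and that $\|\hat s-s\|\lesssim\lambda$.

### Limiting False Positives

For $j\notin S$, put $\Psi=R_{jS}R_{SS}^{-1}$, so that $\|\Psi\|\le K^2$. Its sample version is

$$\hat\Psi=\hat R_{jS}\hat R_{SS}^{-1}=(\Psi+E_j)(I+E_S)^{-1}=\Psi+O(\rho).$$

By (9),

$$\frac2{\lambda n}X_j^Tr=\hat\Psi\hat s+\frac2\lambda(b_j-\hat\Psi b_S).$$

The norm of this vector is at most $1-1/K+O(\rho+\lambda+\nu/\lambda)<1$. This proves part (b).

### Independent Rows

In case (a), standard Gaussian matrix bounds [16] give $\hat R_{SS}\succeq R_{SS}/2$ and $\|u_i\|+\|y_i\|\lesssim\sqrt n$ with probability $1-Ce^{-cn}$. Comparison with the zero vector in (2) gives $\|r\|\le\|y_i\|$.

The matrix $X_S$ is independent of $u_i$. The matrix $V_j=X_j-X_S\Psi^T$ is independent of $(X_S,u_i)$, and hence of $r$. Apply (7) conditionally and take a union bound. With probability at least $1-\delta$, we get $\|b_S\|\lesssim\nu$ and $\|V_j^Tr\|/n\lesssim\nu$ for all $i,j$.

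False negatives are excluded as before. Finally,

$$\frac2{\lambda n}X_j^Tr=\Psi\hat s+\frac2{\lambda n}V_j^Tr$$

has norm below one. This proves part (a). ∎

## Appendix B: Properties of the Example

From here on, implied constants are absolute and do not depend on $\epsilon$, until $\epsilon$ is fixed in Lemma 5.

Let $P$ be a real polynomial of degree at most $p$ with no zeros in the closed unit disk. Write $T(P)$ for the $p\times p$ Toeplitz matrix with symbol $|P|^{-2}$, and put $e(z)=(1,z,\dots,z^{p-1})^T$. The Christoffel–Darboux formula [17, Section 2.2], applied to this weight, states that

$$e(z)^TT(P)^{-1}e(z')=\frac{P(z)P(z')-\tilde P(z)\tilde P(z')}{1-zz'} . \tag{11}$$

Letting $z'\to\bar z$ with $|z|=1$ gives

$$\frac{e(z)^*T(P)^{-1}e(z)}{|P(z)|^2}=p-2\operatorname{Re}\frac{zP'(z)}{P(z)}. \tag{12}$$

We also use the elementary inequality

$$\sum_{L=1}^m(1-\cos L\theta)\gtrsim m\min(1,m^2\theta^2). \tag{13}$$

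### The Loop Filters

Set $\Lambda=\min(M,1/|\theta|)$ and $h=\Lambda^{-4/3}+1/M$. Part (ii) of the next lemma is the analogue for our filters of the construction in [14].

**Lemma 3.** *For large $p$, the following hold.*

*(i) $P_\pm$ has no zeros in $|z|\le1$, and $|P_\pm|\gtrsim1$ on $|z|=1-1/p$.*

*(ii) $\int|P_\pm|^{-2}\lesssim1$ and $T(P_\pm)\succeq cI$.*

*(iii) $\int|P_\pm'/P_\pm|^2\lesssim p^{9/4}$.*

*(iv) $P_\pm(1)\asymp p^{\mp1/2}$. On the unit circle, $|P_\pm'|\lesssim p^{3/2}$ and $|P_\pm|\gtrsim\Lambda p^{-3/2}$.*

*Proof:* We first show that, on the unit circle,

$$|Q|\asymp\Lambda\sqrt h,\quad |Q'|\lesssim p|Q|,\quad \operatorname{Re}g\gtrsim h,\quad |g|\lesssim1/\Lambda,\quad |g'|\lesssim1 . \tag{14}$$

For $L\le M$ we have $|D_L|\lesssim\min(L,\Lambda)$. The identity $zD_L'=\sum_{k=1}^{L-1}z^kD_{L-k}$ gives $|D_L'|\lesssim p\min(L,\Lambda)$. Moreover,

$$\sum_L\mu_L\min(L,\Lambda)\lesssim\Lambda^{1/3}+\Lambda M^{-1/2}\asymp\Lambda\sqrt h .$$

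Hence $|Q|\lesssim\Lambda\sqrt h$ and $|Q'|\lesssim p\Lambda\sqrt h$. The upper bounds for $g$ and $g'$ follow from $\sum L^{-4/3}<\infty$.

For the lower bounds, first let $|\theta|\le1/M$. Then $h\asymp1/M\lesssim\operatorname{Re}g$ and $\operatorname{Re}Q\ge Q(1)\cos1\gtrsim\sqrt M$.

Now let $|\theta|>1/M$. For $L\le\lceil\Lambda\rceil$ we have $1-\cos L\theta\gtrsim L^2/\Lambda^2$. These terms, with the term $1/M$, give $\operatorname{Re}g\gtrsim h$. Together with (13), they also give

$$|\theta||Q|\ge\operatorname{Re}[(1-z)Q]=\sum_L\mu_L(1-\cos L\theta)\gtrsim\Lambda^{-2/3}+M^{-1/2}.$$

This proves (14).

*Stability.* In the open disk, $\operatorname{Re}[(1-z)Q]>0$. With (14), this shows that $Q$ has no zeros in the closed disk. The maximum principle then gives $|Q|\gtrsim1$ there.

The function $\Theta=\tilde Q/Q$ is unimodular on the circle and vanishes to order at least $3p/4$ at zero. Thus $|\Theta(z)|\le|z|^{3p/4}$. Write

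$$P_\pm=QG/\kappa,\qquad G=1+g\mp\Theta .$$

Then $\operatorname{Re}G\ge\operatorname{Re}g>0$ on the closed disk, and $\operatorname{Re}G\ge1-e^{-3/4}$ on $|z|=1-1/p$. This proves (i).

On the circle, (14) gives $|P_\pm'|\lesssim p|Q|\lesssim p^{3/2}$ and $|P_\pm|\gtrsim\Lambda h^{3/2}$. Also $Q(1)\asymp\sqrt p$, $\Theta(1)=1$ and $g(1)\asymp1/p$. This proves (iv).

*Integrals.* The function $\operatorname{Re}(1/G)$ is positive and harmonic, and it is bounded on $|z|=1-1/p$. The Poisson kernel at such a point is $\gtrsim p$ on the nearest arc of length $2\pi/p$. So the integral of $\operatorname{Re}(1/G)$ over any arc of that length is $O(1/p)$.

On each such arc, $\Lambda$ and $h$ vary by a bounded factor. Furthermore,

$$|G|^{-2}=\frac{\operatorname{Re}(1/G)}{\operatorname{Re}G}\lesssim\frac{\operatorname{Re}(1/G)}h .$$

Summing over arcs gives

$$\int|P_\pm|^{-2}\lesssim\int\frac1{\Lambda^2h^2}\le\int\Lambda^{2/3}\lesssim1,$$

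$$\int|G|^{-2}\lesssim\int\min(|\theta|^{-4/3},M)\lesssim p^{1/4}.$$

Since $|P_\pm'/P_\pm|\lesssim p/|G|$, this proves (iii) and the first half of (ii).

*Minimum power.* Put $P=P_\pm$ and $\phi=\mp1/(1+g)$. On the closed disk, $|\phi|<1$ and $|\tilde P/P|\le1$. On the circle,

$$\frac{1-|\phi|^2}{|P-\phi\tilde P|^2}=\frac1{|P|^2}+2\operatorname{Re}\frac{z^p\phi}{P(P-\phi\tilde P)} .$$

The last fraction is analytic and vanishes to order $p$ at zero. The left side therefore has the same $p\times p$ Toeplitz matrix as $|P|^{-2}$.

On the circle, $\kappa(P\pm\tilde P)=gQ\pm\bar g\tilde Q$. Consequently,

$$|P-\phi\tilde P|=\frac{|gP+(P\pm\tilde P)|}{|1+g|}\lesssim|g||Q|\lesssim\sqrt h .$$

Since $1-|\phi|^2\gtrsim\operatorname{Re}g\gtrsim h$, the new symbol is bounded below by a positive constant. Hence $T(P)\succeq cI$. ∎

### The Shrinkage Direction

Let $s=(s_1,s_2,s_3)$ be the vector in (3) for node 1. Put $s_+=(s_1+s_2)/\sqrt2$ and $d=p^{-1/2}(1,\dots,1)^T$.

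**Lemma 4.** *For large $p$, $\|a_{11}\|\asymp\|a_{12}\|\asymp1$. For both SG and SCSG, $|d^TT(P_+)^{-1}s_+|\gtrsim1$.*

*Proof:* In this proof, subscripts on polynomials denote coefficients, and norms are coefficient norms. For $1\le r\le p$,

$$\kappa a_{11}(r)=-(Q+gQ)_r,\qquad \kappa a_{12}(r)=\tilde Q_r .$$

We have $1\le Q_0\le3.5$ and $Q_1>0.3$. For $k\ge1$, $Q_k\le\frac32k^{-2/3}+M^{-1/2}$, so $\|Q-Q_0\|_2\le4$. It follows that $\|Q-Q_0\|_2\le(4/\sqrt{17})\|Q\|_2$. Since $|g|\le0.009$ on the circle,

$$\tfrac14\le\kappa\|a_{11}\|\le0.98\,\|Q\|_2=0.98\,\kappa\|a_{12}\|\le6 . \tag{15}$$

By (11) with $z'=1$,

$$T(P_+)^{-1}d=\frac{P_+(1)}{\kappa\sqrt p}\,\ell,\qquad \ell_r=\sum_{k<r}\big(2Q-2\tilde Q+gQ-\widetilde{gQ}\big)_k .$$

The prefactor has order $1/p$.

Now $\|(1-z^L)Q\|_1\le L\|(1-z)Q\|_1=2LQ_0$. Summing with the weights in $g$ gives $\|gQ\|_1\lesssim1$. Hence

$$\ell_r=2\sum_{k<r}(Q-\tilde Q)_k+O(1)=O(\sqrt p).$$

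The coefficients of $Q$ are nonnegative, and their support precedes that of $\tilde Q$. Therefore

$$\kappa\,\ell^Ta_{11}=-2\sum_{k<r}Q_kQ_r+O(\sqrt p)=-Q(1)^2+O(\sqrt p),$$

$$\kappa\,\ell^Ta_{12}=2\sum_{k\ge r}\tilde Q_k\tilde Q_r+O(\sqrt p)=Q(1)^2+O(\sqrt p).$$

It follows that

$$\ell^Ts_+=\frac{Q(1)^2}{\sqrt2\,\kappa}\Big(\frac1{\|a_{12}\|}-\frac{w_{11}}{\|a_{11}\|}\Big)+O(\sqrt p).$$

By (15), the bracket is bounded away from zero for both $w_{11}=0$ and $w_{11}=1$. Since $Q(1)^2\asymp p$, the claim follows. ∎

### Verifying the Assumptions

The polynomial $B$ has no zeros in the closed disk. The Yule–Walker equations give $T(B)=\frac p{p+1}(I+\mathbf 1\mathbf 1^T)$. Since $1/2\le|P_3|\le3/2$, both $T(P_3)$ and $T(P_4)$ have bounded diagonals and are bounded below. With Lemma 3, this proves stability and Assumption 1.

Use the coordinates $(x_+,x_-,x_3,x_4,x_5)$. The vector of inputs to their five filters has spectral density between $(1-C\epsilon)I$ and $(1+C\epsilon)I$. Therefore

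$$(1-C\epsilon)R^0\preceq R\preceq(1+C\epsilon)R^0,\qquad R^0=\operatorname{diag}\big(T(P_+),T(P_-),T(P_3),T(P_4),T(P_4)\big). \tag{16}$$

The same comparison holds between $f_\xi$ and its value at $\epsilon=0$. Assumption 3 follows from (16) for small $\epsilon$.

Assumption 6 is immediate. Assumption 2 follows from Lemma 4 and inspection of (4), once $K_0$ is large enough and at least $1/\epsilon$.

For $i\ne3$ we have $R_{S_iS_i^c}=0$, which gives Assumption 4 and zero scores.

For $i=3$, the only nonzero cross covariance is with $x_+$. It is a Toeplitz matrix formed from the Laurent coefficients of

$$\frac{\sqrt2\,\epsilon z}{P_+(z)P_3(1/z)} .$$

By Lemma 3(i), this function is bounded on $|z|=1-1/p$. Moving the symbol to that circle conjugates the matrix by $\operatorname{diag}((1-1/p)^r)$, whose condition number is below 3. This proves Assumption 4.

Finally, the SCSG scores of node 3 vanish because its vector $s$ is zero. For SG, $\xi_3(t)^TR_{33}^{-1}s=u_3(t-1)$. This variable is independent of $\xi_j(t)$ for $j\ne3$, so the SG scores vanish too.

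## Appendix C: Proof of the Lower Bound

Throughout, $i=1$, $S=\{1,2,3\}$, $n\ge p^{9/4}$ and $\omega=\sqrt{p/n}$. Vectors indexed by $S$ are written in the coordinates $(+,-,3)$, and $\mathbf d=(d,0,0)$.

### Sample Covariances

By (16), its spectral counterpart and (12),

$$\operatorname{tr}(R^{-1}f_\xi)\lesssim p+\sum_{P\in\{P_+,P_-,P_3,P_4\}}|P'/P| .$$

For $P_3$ and $P_4$ we have $|P'|\lesssim p$ and $\int|P|^{-2}\lesssim1$. For $P_\pm$ we use Lemma 3(iii). The second part of Lemma 2 then gives

$$\mathbb E\|R^{-1/2}\hat RR^{-1/2}-I\|^2\lesssim p^{9/4}/n . \tag{17}$$

The vectors $\xi(t)u_j(t)$ are martingale differences, so $X^Tu_j/n$ has covariance $R/n$ and expected squared norm $O(\omega^2)$. By (17), the least squares error at every node tends to zero in probability when $p^{9/4}/n\to0$. This proves Theorem 2(c).

Define

$$\tau=\|R_{SS}^{-1/2}\hat R_{SS}R_{SS}^{-1/2}-I\|,\qquad b=X_S^Tu_1/n,\qquad \beta_0=\mathbf d^T\hat R_{SS}^{-1}b .$$

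The quantity $\tau$ is at most the norm in (17).

### Consequences of Retaining the True Parents

**Lemma 5.** *If $\epsilon$ is a sufficiently small absolute constant, there are $c_1,C_1>0$ with the following property. Suppose that $\tau\le\epsilon$, $\|b\|\le\epsilon$, and for some $\lambda\ge0$ a minimizer of (2) has support $S$. Then its error $\Delta$ and $\beta=\mathbf d^T\Delta$ satisfy*

$$\|\Delta\|\le C_1(\lambda+\|b\|),\qquad |\beta|\ge c_1\lambda-|\beta_0| .$$

*Proof:* Since $R^0\succeq cI$, (16) gives $\|\hat R_{SS}^{-1}-(R^0_{SS})^{-1}\|\lesssim\epsilon$. Thus (9) becomes

$$\Delta=\hat R_{SS}^{-1}b-\tfrac\lambda2(R_{SS}^0)^{-1}\hat s+O(\epsilon\lambda). \tag{18}$$

This proves the first claim.

Take the inner product of the third block of (18) with $\hat s_3=\hat a_3/\|\hat a_3\|$. The left side is at least $-\|a_{13}\|\ge-2\epsilon$. Since $T(P_3)\preceq4I$, we get

$$-2\epsilon\le C\epsilon-\lambda/8+C\epsilon\lambda .$$

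Hence $\lambda\lesssim\epsilon$ and $\|\Delta\|\lesssim\epsilon$. By Lemma 4, $\|\hat s_+-s_+\|\lesssim\epsilon$. Equation (18) now gives

$$\beta=\beta_0-\tfrac\lambda2\big(d^TT(P_+)^{-1}s_++O(\epsilon)\big).$$

The second claim follows from Lemma 4 for small $\epsilon$. ∎

We now fix $\epsilon$, and with it $K_0$.

### Spurious Correlations

Define

$$\varphi_j=X_jd/\sqrt p\quad(j=4,5),\qquad \bar x=X_S\mathbf d/p,\qquad Z=X_S(I-\mathbf d\mathbf d^T).$$

The residual of any vector supported in $S$ is then

$$r=u_1-p\beta\bar x-Z\Delta. \tag{19}$$

Let $\Gamma$ be the $2\times2$ matrix with rows $n^{-1/2}(\varphi_j^Tu_1,\ \varphi_j^T\bar x)$, and let $\sigma$ be its least singular value. Put

$$\zeta^2=\frac1n\sum_{j=4,5}\|Z^T\varphi_j\|^2 .$$

None of $\Gamma$, $\sigma$ and $\zeta$ depends on $\lambda$. Let $\mathcal H$ be the sigma-field generated by the processes $u_1,u_2,u_3$.

**Lemma 6.** *We have $\mathbb E\zeta^2\lesssim p$. Given $\mathcal H$, the rows of $\Gamma$ are independent $\mathcal N(0,\mathcal G)$ vectors, and $\mathbb P(\mathcal G\succeq cI)\ge1-Cp^2/n$.*

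*Proof:* Write $pB=1+\sum_{r=1}^{p-1}(1-z^r)$. Use the real part with (13), and also the imaginary part when $|\theta|\le1/p$. This gives

$$|P_4|\asymp p^{-1}+\min(1,p|\theta|).$$

The process $\varphi_j$ has spectral density $f_\varphi=|D_p|^2/(p^2|P_4|^2)$. Therefore

$$\int f_\varphi\lesssim1,\qquad f_\varphi\lesssim\min\{p^2,\,1+(p\theta)^{-2}\},\qquad f_\varphi\gtrsim p^2\ \text{ for }|\theta|\le2p^{-2}.$$

Let $k$ be the convolution of $f_\varphi$ with the Fejér kernel $|D_n|^2/n$. That kernel is $O(1/(n\theta^2))$, and its mass on $|\theta|\le1/n$ is bounded below. Since $n\ge p^2$,

$$\int k\lesssim1,\qquad k\lesssim1+(p\theta)^{-2},\qquad k\gtrsim p^2\ \text{ for }|\theta|\le p^{-2}. \tag{20}$$

For the middle bound, note that one of the two arguments in the convolution is at distance at least $|\theta|/2$ from zero.

For any centered stationary process $W$ independent of $\varphi_j$, expanding the covariances gives

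$$n^{-1}\mathbb E\|W^T\varphi_j\|^2=\int k\operatorname{tr}f_W . \tag{21}$$

*The remainder.* Since $\|(I-dd^T)e(z)\|\le\|e(z)-\mathbf 1\|$,

$$\operatorname{tr}f_Z\lesssim p\min(1,p^2\theta^2)|P_+|^{-2}+p|P_-|^{-2}+p .$$

By (20) and Lemma 3(ii), the first and third terms contribute $O(p)$ to (21). So does the second. Indeed, Lemma 3(iv) gives $|P_-|\gtrsim1$ on $|\theta|\le c/p$, and $k\lesssim1$ elsewhere. Hence $\mathbb E\zeta^2\lesssim p$.

*The main term.* The vectors $\varphi_4,\varphi_5$ are independent of each other and of $\mathcal H$, with a common covariance matrix $\Phi$. This gives the conditional law of $\Gamma$. For a unit vector $v\in\mathbb R^2$,

$$v^T\mathcal Gv=W^T\Phi W/n,\qquad W=v_1u_1+v_2\bar x .$$

The process $\bar x$ has spectral density

$$f_{\bar x}=\frac{(1+2\epsilon^2)|D_p|^2}{p^3|P_+|^2}.$$

Since $|D_p|\lesssim\Lambda$, Lemma 3(iv) shows that $f_{\bar x}\lesssim1$ everywhere. It also gives $|P_+|\lesssim p^{-1/2}$ on $|\theta|\le p^{-2}$, so $f_{\bar x}\gtrsim1$ on that band.

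The component $u_-$ of $u_1$ is independent of $(u_+,\bar x)$, so $f_W\ge v_1^2/2$. The triangle inequality gives $\sqrt{f_W}\ge|v_2|\sqrt{f_{\bar x}}-|v_1|$. Together these show that $f_W\gtrsim1$ on the band, uniformly in $v$. By (20) and (21), $\mathbb E\mathcal G\succeq cI$.

The covariance matrix of $W$ has bounded norm. The variance formula for Gaussian quadratic forms therefore gives

$$\operatorname{Var}(v^T\mathcal Gv)\lesssim\frac{\|\Phi\|_F^2}{n^2}\le\frac1n\int f_\varphi^2\lesssim\frac{p^2}n .$$

Polarization and Chebyshev's inequality complete the proof. ∎

### Forcing a False Positive

Let $C_2=\max(2C_1,8/c_1)$. We claim that $\mathcal F$ occurs whenever

$$\tau\le\epsilon,\qquad \|b\|\le\epsilon,\qquad C_1\zeta\omega\le1, \tag{22}$$

$$\sigma>C_2\max\Big\{\zeta\|b\|,\ \frac{|\beta_0|}\omega,\ \sqrt{n/p^3}\Big\}. \tag{23}$$

Suppose instead that some $\lambda\ge0$ has a minimizer with support $S$. Condition (10) for $j=4,5$ gives $n^{-1/2}|\varphi_j^Tr|\le\lambda/(2\omega)$. By (19) and Lemma 5,

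$$\sigma\max(1,p|\beta|)\le\|\Gamma(1,-p\beta)^T\|\le\frac\lambda\omega+C_1\zeta(\lambda+\|b\|)\le\frac{2\lambda}\omega+\frac\sigma2 .$$

Therefore

$$\sigma\max(1,p|\beta|)\le4\lambda/\omega. \tag{24}$$

In particular, $\lambda\ge\sigma\omega/4>0$. Then (23) gives $|\beta_0|\le c_1\lambda/2$, and Lemma 5 gives $|\beta|\ge c_1\lambda/2$. Substituting this in (24) yields $\sigma\le(8/c_1)\sqrt{n/p^3}$. This contradicts (23) and proves the claim.

### Probability of Failure

*Part (a).* Let $p^{9/4}/n+n/p^3\to0$, which forces $p\to\infty$. By (17), Lemma 6 and $\mathbb E\|b\|^2\lesssim\omega^2$, each of $\tau$, $\|b\|$, $\zeta\omega$ and $\zeta\|b\|$ tends to zero in probability.

When $\tau\le1/2$,

$$|\beta_0|\le|\mathbf d^TR_{SS}^{-1}b|+C\tau\|b\| .$$

The first term has second moment $\mathbf d^TR_{SS}^{-1}\mathbf d/n\lesssim1/n$. Thus $\beta_0/\omega\to0$ in probability. By Lemma 6, $1/\sigma$ is bounded in probability. Hence (22) and (23) hold with probability tending to one.

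*Part (b).* For a large constant $C_3$ and $n\ge Cp^{9/4}$, the following $\mathcal H$-measurable event has probability at least $1/2$:

$$\tau\le\epsilon,\qquad \|b\|\le C_3\omega\le\epsilon,\qquad \mathcal G\succeq cI,\qquad \mathbb E[\zeta^2\mid\mathcal H]\le C_3p .$$

On this event, $|\beta_0|\lesssim\omega$. Conditions (22) and (23) then hold provided that

$$C_1\zeta\omega\le1\qquad\text{and}\qquad\sigma\ge C\big(1+\sqrt{n/p^3}\big).$$

Conditionally on $\mathcal H$, we can write $\Gamma=\Gamma_0\mathcal G^{1/2}$, where $\Gamma_0$ has independent standard normal entries. With probability at least $ce^{-Ct^2}$, the matrix $\Gamma_0$ lies within distance one of $(t+1)I$, and then its least singular value is at least $t$. The requirement on $\sigma$ therefore holds with conditional probability at least $ce^{-Cn/p^3}$.

Given $\mathcal H$, the variable $\zeta$ is the norm of a centered Gaussian vector. By (7), the requirement on $\zeta$ fails with conditional probability at most $Ce^{-cn/p^2}$. For large $p$ and $n\ge p^{9/4}$, this is less than half of the preceding lower bound. Subtracting proves part (b). ∎

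## Appendix D: Proof of Corollary 1

The upper bound is Theorem 1(b).

For the lower bound, take $\lfloor N/5\rfloor\ge N/10$ disjoint copies of (4), and let any remaining nodes be isolated copies of node 4. Assumptions 1–6 hold with $K=K_0$. A correctly supported minimizer for node 1 of a copy also minimizes the problem restricted to that copy. Recovery therefore fails if $\mathcal F$ occurs in any copy, and these events are independent.

Take $n=\lfloor p^3\log(N/\delta)/(2C)\rfloor$, with $C$ from Theorem 2(b). After enlarging $p_0$, that theorem applies and gives $\mathbb P(\mathcal F)\ge c\sqrt{\delta/N}$. Recovery thus fails with probability at least

$$1-\exp\Big(-\frac c{10}\,\delta\sqrt{N/\delta}\Big).$$

If $N/\delta\ge(20/c)^2$, this is at least $1-e^{-2\delta}>\delta$. Hence $n^*>n$.

Otherwise $\log(N/\delta)$ is bounded by an absolute constant. By Theorem 2(a), there is $c'>0$ such that $\mathbb P(\mathcal F)>1/2$ at $n=\lceil c'p^3\rceil$ for all large $p$. Hence $n^*\gtrsim p^3\log(N/\delta)$ in this case as well. ∎
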